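# Query Convergence from One Missing Link

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that seeks the maximum of a noisy quadratic by always querying its least-squares estimate can settle on the wrong point forever. The usual remedy is to inject noise into the queries. We ask whether differences in what several such agents know can take the place of that noise. The agents occupy the vertices of a finite connected graph, and each acts greedily on the measurements made by itself and its neighbours. For known curvature and Gaussian measurement noise, we prove that the queries converge to the optimum with probability one *if and only if the graph is not complete*. Three agents on a path suffice, as does any larger complete graph with one edge removed. We also show that on every connected graph that is not complete, the total regret is $O(\sqrt{t\log t})$ along an infinite sequence of times. The exponent $1/2$ cannot be lowered.

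## 1 Introduction

The same noisy optimisation problem is often faced by many parties at once. Hospitals choose doses of one drug, and governments choose levels of one tax. Each party sees some of the others' results, and none wishes to pay for an experiment by departing from the choice that currently looks best.

For a single party this greedy rule is known to be unsafe. Pearlmutter (2005) explains the difficulty in terms of *leverage*, the sum of squared deviations of the queries from their mean. Queries that settle too quickly acquire only finite leverage, and the estimate stops improving. He argues that regret of order $\sqrt t$ is unavoidable, and proposes injecting noise to attain it. Failure of greedy least squares has been proved in related control and pricing problems (Lai and Robbins, 1982; den Boer and Zwart, 2014), and characterised for finite model classes (Slivkins et al., 2025). Greedy rules can succeed when the environment supplies diverse random covariates (Bastani et al., 2021).

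Here we consider a population of greedy agents, with no covariates and no injected noise. Pearlmutter closes by speculating that the variety among regulatory and legal systems reflects the difficulty of this kind of optimisation. We ask whether such variety can sustain itself, among agents who have identical goals and place no value on it, for as long as is needed to find the optimum.

The closest earlier work concerns finitely many actions. Bala and Goyal (1998) study myopic agents who observe their neighbours, and obtain complete learning in suitable infinite societies. Zollman (2007) found in simulations of a two-armed version that sparse networks are more reliable than complete ones. In that model a run of bad luck can make every member of a finite population abandon the better arm, so the graph can reduce the probability of failure but cannot remove it. Immorlica et al. (2020) obtain near-optimal regret by withholding data, using a layered disclosure structure designed for the time horizon. Ensemble sampling (Lu and Van Roy, 2017; Janz et al., 2026) also explores through disagreement, but creates it by adding artificial noise to the data.

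As an illustration, take three hospitals, each of which uses the dose that best fits the records available to it. If all records are shared then all three use the same dose, and they may keep a wrong one forever. Now suppose that the first and third hospitals cannot see each other's records. They still share the records of the second, and nothing obviously prevents all three from approaching the same wrong dose. We show that this has probability zero, and that the same is true of every connected network with at least one link missing.

## 2 Proof Sketch

We first show that infinite total leverage brings every agent to the optimum. The main task is then to exclude finite leverage.

Finite leverage forces the spread $u_t$ of the current queries about their historical mean to vanish. It also forces the *cumulative* discrepancy $\Delta_t$ between the queries seen by different agents to tend to zero. On a complete graph $\Delta_t$ is identically zero. On any other graph it is a running sum of linear functions of $u_t$, and this sum would have to cancel exactly.

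Near a consensus, $u_t$ is multiplied in each round by a random matrix whose mean is the identity. The products may tend to zero, but their expected norm grows. Their sum then has a symmetric power-law tail, of index $\kappa<1$. The effect of such a sum on the expectation of $\log|\Delta_t|$ is governed by
$$\int_0^\infty \log|1-y^2|\,\frac{dy}{y^{1+\kappa}}=\frac{\pi}{\kappa}\cot\frac{\pi\kappa}{2},\qquad 0<\kappa<2, \tag{1}$$
which is positive exactly when $\kappa<1$. Rare bursts of disagreement therefore push $\Delta_t$ away from zero, and the cancellation cannot occur.

## 3 Detailed Derivation

Let $f(x)=f(x^*)-a(x-x^*)^2$ on the real line, with $a>0$ known and $x^*$ and $f(x^*)$ unknown. Agents $1,\dots,n$ are the vertices of a connected undirected graph, and $N_i$ consists of $i$ and its neighbours. In round $t=0,1,\dots$ agent $j$ queries $x_t^j$ and measures $f(x_t^j)+\epsilon_t^j$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$. Agent $i$ sees the queries and measurements of every $j\in N_i$.

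The queries before some round $t_0$ are fixed arbitrarily, subject to each agent seeing two distinct points. From then on each agent is *greedy*: it fits the two unknown parameters by least squares to all the data it has seen, and queries the maximiser of the fit. The total regret is $R_t=\sum_{s<t}\sum_i\bigl(f(x^*)-f(x_s^i)\bigr)$.

**Theorem 1.** *If the graph is not complete then, almost surely, $x_t^i\to x^*$ for every $i$. If it is complete then, with positive probability, the queries converge to a point other than $x^*$.*

**Proof:** We set up the recursions, prove five lemmas, and then combine them.

Shift and rescale so that $x^*=0$, $\sigma=1$ and $a=1/2$. Let $m_t^i$ and $e_t^i$ be the means of $x_s^j$ and $\epsilon_s^j$ over $j\in N_i$ and $s<t$. With sums over the same range, put
$$L_t^i=\sum (x_s^j-m_t^i)^2,\qquad M_t^i=\sum (x_s^j-m_t^i)\epsilon_s^j .$$
Adding $ax^2$ to each measurement reduces the fit to that of a line, so $x_t^i=M_t^i/L_t^i$ for $t\ge t_0$. The total leverage is $\Lambda_t=\sum_iL_t^i$.

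Omitting the superscript gives the vector over all agents. We write $E_t$ for expectation given the noise before round $t$. That noise determines $x_t$, $m_{t+1}$ and $L_{t+1}$. Matrix norms are Frobenius norms, and $c,C$ are positive constants that may change from line to line.

Let $S_{ij}=1$ if $j\in N_i$ and $S_{ij}=0$ otherwise. Let $P$ be $S$ with its rows scaled to sum to one. With $p=(Px_t)^i$, the least-squares updates are
$$
\begin{aligned}
L_{t+1}^i-L_t^i&=\sum_{j\in N_i}(x_t^j-p)^2+\frac{t}{t+1}|N_i|(p-m_t^i)^2,\\
M_{t+1}^i-M_t^i&=\sum_{j\in N_i}(x_t^j-m_{t+1}^i)(\epsilon_t^j-e_t^i).
\end{aligned}\tag{2}
$$
The sum $\sum_{j\in N_i}(x_t^j-m_{t+1}^i)^2$ lies between half of the leverage increment and all of it.

Let $\bar m_t$ be the average entry of $m_t$, and define
$$u_t=x_t-\bar m_t\mathbf 1,\qquad \Delta_t=t(m_t-\bar m_t\mathbf 1),\qquad U_t=(u_t,\Delta_t/t).$$
By connectivity, the quadratic form $\sum_i\sum_{j\in N_i}(x_t^j-m_t^i)^2$ vanishes only when $U_t=0$. Hence $|U_t|^2\asymp\Lambda_{t+1}-\Lambda_t$. With $B=(I-\mathbf 1\mathbf 1^{\mathsf T}/n)P$ we obtain
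$$\Delta_{t+1}=\Delta_t+Bu_t,\qquad u_{t+1}=u_t+\beta_t+\Gamma_t\epsilon_t, \tag{3}$$
where $\Gamma_t^{ij}=S_{ij}(x_t^j-m_{t+1}^i)/L_{t+1}^i$. Both $\beta_t$ and $\Gamma_t$ are determined before round $t$, and
$$\frac{c|U_t|}{\Lambda_{t+1}}\le\|\Gamma_t\|\le C|U_t|,\qquad |\beta_t|\le C\bigl(t^{-1}+|e_t|+|x_t||U_t|\bigr)|U_t|. \tag{4}$$
The change in $\Delta_t/t$ is also determined before the round, and is $O(|U_t|/t)$. Note that $\Delta_t=B\sum_{s<t}x_s$ lies in $V=\operatorname{range}B$.

We use four standard facts.

**(A)** A locally square-integrable martingale $Y$ converges almost surely where its predictable variation $\langle Y\rangle$ stays bounded, and is $O(\langle Y\rangle^{2/3})$ elsewhere (Hall and Heyde, 1980, Ch. 2).

**(B)** In a regression with predictable regressors and i.i.d. Gaussian errors, the squared projection of the error vector on the span of the design is almost surely $O(\log\lambda_{\max})$, where $\lambda_{\max}\to\infty$ is the largest eigenvalue of the Gram matrix (Lai and Wei, 1982, Lemma 1). Here this reads $L_t^i(x_t^i)^2+|N_i|t(e_t^i)^2=O(\log(t+R_t))$. It follows that $R_t=O(t\log(t+R_t))$, and hence
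$$L_t^i(x_t^i)^2+t|e_t|^2=O(\log t). \tag{5}$$

**(C)** A Gaussian vector $Y$ of fixed dimension and arbitrary mean, with $s^2=E|Y|^2>0$, satisfies $\Pr(|Y|\le ys)\le Cy$. So each moment of $\log(|Y|/s)$ is bounded uniformly over such vectors.

**(D)** For each $c_0>0$ there is $c_1>0$ such that $\|\Gamma\|\ge c_0|u|$ implies $E|u+\Gamma\epsilon|\ge|u|+2c_1\|\Gamma\|$, for standard Gaussian $\epsilon$. Jensen's inequality is strict because a norm is not affine on any whole line, and uniformity follows by scaling and compactness.

Least squares with an adaptive design can be inconsistent even when the leverage is infinite (Lai and Wei, 1982). The term responsible is $e_t^i$ in (2), which we control first.

**Lemma 1.** *Almost surely, $\sum_{t_0\le s<t}|e_s||U_s|=O(\Lambda_t^{5/6})$.*

**Proof:** Let $T$ be a large power of two. Let $\tau$ be the first $t\ge T$ at which $t=2T$, or $\Lambda_{t+1}>\log^3 2T$, or $|e_t|>T^{-2/5}$, or $|x_t|>\log T$.

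The Hessian of $|v|^{3/2}$ is at least $\frac34|v|^{-1/2}I$. So for $T\le t<\tau$, (3) and (4) give
$$
\begin{aligned}
E_t|U_{t+1}|^{3/2}-|U_t|^{3/2}
&\ge \frac{c|U_t|^{3/2}}{\Lambda_{t+1}^2}-C\bigl(T^{-2/5}+|x_t||U_t|\bigr)|U_t|^{3/2}\\
&\ge \frac{c|U_t|^{3/2}}{\log^6T}-C|U_t|^2\log^2T .
\end{aligned}
$$
Over these rounds $\sum|U_t|^2\le C\log^3T$ and $E_t|U_{t+1}|^2\le C|U_t|^2\log^5T$. Hence $E[|U_\tau|^2;\tau>T]\le C\log^8T$. Summing the display gives $E\sum_{T\le t<\tau}|U_t|^{3/2}\le(\log T)^{C}$, and Hölder's inequality gives
$$E\sum_{T\le t<\tau}|e_t||U_t|\le T^{1/3-2/5}(\log T)^C .$$
This is summable over powers of two. By (5), the last two stopping conditions almost surely occur for only finitely many $T$. So the rounds $s$ with $\Lambda_{s+1}\le\log^3s$ contribute a finite amount in total.

If $r<t$ is the last of the other rounds, their contribution is $O(\Lambda_{r+1}^{1/2}\log r)$ by Cauchy–Schwarz and (5). This is $O(\Lambda_t^{5/6})$. ∎

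Using (2), write $M_t^i=Y_t^i-D_t^i$, where $Y^i$ is a martingale with $\langle Y^i\rangle\le L^i$ and
$$|D_{s+1}^i-D_s^i|\le C|e_s|(L_{s+1}^i-L_s^i)^{1/2}.$$
Lemma 1 and (A) give
$$M_t^i=O(\Lambda_t^{5/6}). \tag{6}$$

**Lemma 2 (Infinite Leverage).** *Almost surely on $\{\Lambda_\infty=\infty\}$, $x_t\to0$.*

**Proof:** Applying (6) to the agent with the largest leverage shows that $\min_i|x_t^i|\to0$. Fix $\eta>0$ and call a round bad if $\max_i|x_t^i|>\eta$.

In every late bad round, connectivity supplies neighbours $k,l$ with $|x_t^k|\ge\eta/2$ and $|x_t^k-x_t^l|\ge\eta/(2n)$. Then $L^k$ grows by at least $\eta^2/(8n^2)$ in that round, while $L_t^k=O(\log t)$ by (5). So only $O(\log t)$ of the first $t$ rounds are bad.

Let $s\le t$ be the last round that is not bad. Since $t-s=O(\log t)$, Cauchy–Schwarz and (5) give $D_t^i-D_s^i=o(L_t^i)$. By (A), $Y_t^i-Y_s^i=o(L_t^i)$ whether or not $L^i$ is bounded. Hence $|M_t^i|\le\eta L_s^i+o(L_t^i)$, and $\limsup|x_t^i|\le\eta$. ∎

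**Lemma 3 (Finite Leverage).** *Almost surely on $\{\Lambda_\infty<\infty\}$, we have $|\beta_t|=o(\|\Gamma_t\|)$ and $(\Delta_t,u_t)\to0$.*

**Proof:** Here $\sum|U_t|^2<\infty$, and $x_t$ is bounded by (6). The first claim follows from (4) and (5).

By (D), $E_t|u_{t+1}|-|u_t|$ is eventually at least a positive multiple of $|U_t|$. The martingale part of $|u_t|$ has predictable variation at most $\sum\|\Gamma_t\|^2<\infty$, so it converges. Since $u_t\to0$, we conclude that $\sum|U_t|<\infty$. Thus $\Delta_t$ converges, by (3). Its limit is zero because $\sum|\Delta_t|/t<\infty$. ∎

To show that $(\Delta_t,u_t)$ cannot tend to zero, we first freeze the leverages at a value $\ell\in(0,\infty)^n$. Constants may now depend on $\ell$. Put $A=\operatorname{diag}(\ell)^{-1}S$ and $W=\operatorname{range}A$. The *frozen process* is
$$\Delta_{k+1}=\Delta_k+Bu_k,\qquad u_{k+1}=G_ku_k,\qquad G_k=I+A\operatorname{diag}(\epsilon_k).$$
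This is (3) with $\beta_k=0$ and $\Gamma_k=A\operatorname{diag}(u_k)$. It preserves $u_k$ modulo $W$. Write $\Sigma_k=u_0+\dots+u_{k-1}$.

**Lemma 4 (Bursts).** *In the frozen process, let $u_0$ range over $W\setminus\{0\}$ and let $\lambda$ range over the unit vectors of $W$.*

*(a) For $|u_0|=1$, each moment of $\log^-|z+\lambda\cdot\Sigma_k|$ is bounded uniformly in $u_0$, $\lambda$, $z\in\mathbb R$ and $k\ge n+2$.*

*(b) One of two alternatives holds. In the first, $\sup_k|u_k|=\infty$ almost surely for every $u_0$. In the second, $\Sigma=\sum_ku_k$ converges almost surely for every $u_0$, and there are $\kappa\in(0,1)$ and $c>0$ such that*
$$E\log|1+\lambda\cdot\Sigma|\ge c|u_0|^\kappa\qquad\text{for all }\lambda\text{ and all }|u_0|\le c.$$

**Proof:** (a) The conditional standard deviation of $u_{k+1}^i$ is at least $c\max_{j\in N_i}|u_k^j|$. Apply (C) along a walk of $n-1$ steps, with pauses allowed, from the largest coordinate of $u_0$ to any given vertex. This shows that $\log^-\min_i|u_{n-1}^i|$ has bounded moments.

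Write $\lambda\cdot\Sigma_k=\lambda\cdot\Sigma_n+\mu\cdot u_n$, where $\mu\in W$ depends only on $\epsilon_n,\epsilon_{n+1},\dots$. For $w\in W$ we have $\mu\cdot w=\lambda\cdot w+\mu'\cdot G_nw$, with $\mu'\in W$ independent of $G_n$.

Since $W$ contains the positive vector $A\mathbf 1$, it has a basis whose vectors have no zero entry. Choose $w$ in this basis with $|\lambda\cdot w|\ge c$. Given $\mu'$, the variable $\mu\cdot w$ is Gaussian with mean $\lambda\cdot w+\mu'\cdot w$. Its standard deviation is at least $c|\mu'|$, because $A^{\mathsf T}$ is injective on $W$. Its second moment is therefore bounded below, so $\log^-|\mu|$ has bounded moments.

Finally, given all the noise except $\epsilon_{n-1}$, the variable $z+\lambda\cdot\Sigma_k$ is Gaussian with standard deviation at least $c|\mu|\min_i|u_{n-1}^i|$. Apply (C) again.

(b) *Regeneration.* We use the splitting method of Athreya and Ney (1978), which Alsmeyer and Mentemeier (2012) applied to tails of matrix recursions. Call $u\in W$ balanced if $\min_i|u^i|\ge c_2|u|$. By the first paragraph of (a), we can choose $c_2>0$ so that from any unit $u_0$, with probability at least $1/2$, $u_{n-1}$ is balanced and $\min_{k<n}|u_k|\ge c_2$.

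Let $\nu$ be the uniform law on the unit ball of $W$. From a balanced $u_k$, the law of $u_{k+1}/|u_k|$ is a uniformly nondegenerate Gaussian on $W$, so it dominates $q\nu$ for a fixed $q>0$. We realise such a step by tossing a coin of bias $q$, drawing from $\nu$ on heads and from the residual law on tails.

Let $u_\tau$ be the first state produced by heads, and put $\rho=|u_{\tau-1}|$. Then $u_\tau/\rho$ has law $\nu$, independently of $(\tau,u_0,\dots,u_{\tau-1})$. On $\{\tau>k\}$,
$$\Pr\bigl(\tau\le k+n,\ \rho\ge c_2|u_k|\ \big|\ \text{past at }k\bigr)\ge q/2. \tag{7}$$
When $u_0\sim\nu$, the variable $\rho$ has $|u_0|$ as an independent factor, so $\log\rho$ has a density.

*The exponent.* For $0\le\alpha\le1$ put
$$g_\alpha(u)=E_u\sum_{k<\tau}|u_k|^\alpha,\qquad h_\alpha(u)=E_u\sum_{k\ge0}|u_k|^\alpha ,$$
and write $g_\alpha(\nu)$, $h_\alpha(\nu)$ for their averages under $\nu$. Regeneration gives
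$$h_\alpha(u)=g_\alpha(u)+h_\alpha(\nu)E_u\rho^\alpha,\qquad h_\alpha(\nu)=g_\alpha(\nu)\sum_{j\ge0}(E_\nu\rho^\alpha)^j. \tag{8}$$
Let $\kappa$ be the supremum of the $\alpha$ with $h_\alpha(\nu)<\infty$, or zero if there are none. By (D), $E|G_0u|\ge(1+c)|u|$. So $E|G_0u|^\alpha\ge|u|^\alpha$ for all $u$ when $\alpha$ is near $1$, and therefore $\kappa<1$.

Every linear map $\Pi$ on $W$ satisfies $\|\Pi\|^\alpha\le C\int|\Pi v|^\alpha d\nu(v)$. Hence $h_\alpha(u)\le Ch_\alpha(\nu)$ for unit $u$, uniformly in $\alpha$. When $h_\alpha(\nu)<\infty$, (8) then gives $E_u\rho^\alpha\le C$, and summing (7) over $k$ gives $g_\alpha(u)\le CE_u\rho^\alpha\le C$. By Fatou's lemma $g_\kappa(u)\le C|u|^\kappa$ for all $u\ne0$. If $\kappa=0$, this bound follows directly from (7).

For unit $u$, the tails $b_k=E_u\sum_{k\le j<\tau}|u_j|^\kappa$ thus satisfy $b_k\le C(b_k-b_{k+1})$, so they decay geometrically. Interpolating by Hölder's inequality with $E_u|u_k|\le C^k$, we find $\gamma\in(\kappa,1)$ such that
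$$\sup_{|u|=1}g_\gamma(u)<\infty. \tag{9}$$
For $\alpha\le\gamma$, (8) now shows that $h_\alpha(\nu)$ is finite exactly when $E_\nu\rho^\alpha<1$.

If $\kappa=0$, then $E_\nu\rho^\alpha\ge1$ for all small $\alpha$, so $E_\nu\log\rho\ge0$. The values of $\log|u_k|$ just before regenerations form a nondegenerate random walk with nonnegative mean. This gives the first alternative.

*The tail.* Suppose $\kappa>0$. Then $\Sigma$ converges absolutely, and $E_\nu\rho^\kappa=1$ by continuity. Part (a) extends to $\Sigma$ by Fatou's lemma. For $u_0\sim\nu$, the variable $Z=\lambda\cdot\Sigma$ is symmetric and not constant. It satisfies
$$Z=\xi+\rho Z',\qquad \xi=\lambda\cdot\Sigma_\tau,$$
with $Z'$ a copy of $Z$ independent of $(\xi,\rho)$.

The theorem of Kesten (1973) and Goldie (1991, Theorem 4.1) states the following for such an equation. If $E\rho^\kappa=1$, $E\rho^\kappa\log^+\rho<\infty$, $E|\xi|^\kappa<\infty$ and $\log\rho$ is nonarithmetic, then $y^\kappa\Pr(|Z|>y)$ has a finite limit as $y\to\infty$, which is positive unless $Z$ is constant. The moment conditions hold by (9). Call the limit $C_\lambda>0$.

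Applying this to a basis gives $\Pr(|\Sigma|>y)\le Cy^{-\kappa}$. Consequently, as $s\downarrow0$ and $\lambda\to\lambda_0$ together,
$$s^{-\kappa}\Pr(s|Z|>y)\to C_{\lambda_0}y^{-\kappa},$$
and the left side is at most $Cy^{-\kappa}$. Also $\Sigma=|u_0|\Sigma^\circ$, where $|u_0|$ has a bounded density on $[0,1]$ and is independent of $\Sigma^\circ$. So for $y\le1/2$,
$$\Pr\bigl(\bigl|s|Z|-1\bigr|\le y\bigr)\le Cy\Pr(s|\Sigma^\circ|\ge1/2)\le Cys^\kappa .$$
These bounds give uniform integrability of $\log|1-y^2|$ at $0$, $1$ and $\infty$. By symmetry and (1),
$$s^{-\kappa}E\log|1+sZ|=\tfrac12s^{-\kappa}E\log|1-s^2Z^2|\to\tfrac{\pi}{2}C_{\lambda_0}\cot\tfrac{\pi\kappa}{2}>0 .$$
By compactness there is $s_0>0$ such that $E\log|1+sZ|\ge cs^\kappa$ for all $0<s\le s_0$ and all $\lambda$.

*A general start.* Starting from $r$ times a unit vector replaces $\lambda\cdot\Sigma$ by $r(\xi+\rho Z')$, where $(\xi,\rho)$ now belongs to the unit start. By (9), the event $\{r|\xi|\le1/2,\ r\rho\le s_0/2\}$ fails with probability $O(r^\gamma)$. On this event,
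$$E\bigl[\log|1+r\xi+r\rho Z'|\ \big|\ \xi,\rho\bigr]\ge c(r\rho)^\kappa-2|r\xi|^\gamma .$$
By (7) and (9), it therefore contributes at least $cr^\kappa$ for small $r$. By (a) with $z=1/r$ and Hölder's inequality, its complement contributes at least $-o(r^\kappa)$. All these bounds are uniform, which gives the second alternative. ∎

**Lemma 5 (No Exact Cancellation).** *Suppose the graph is not complete. Fix $\ell$ and $0<c_0\le1/\max_i\ell^i$. There is $\theta>0$ with the following property. Let $X_k=(\Delta_k,u_k)\in V\times\mathbb R^n$ start away from zero and obey (3), with any predictable coefficients satisfying*
$$\|\Gamma_k\|\ge c_0|u_k|,\qquad|\beta_k|\le\theta\|\Gamma_k\|,\qquad\|\Gamma_k-A\operatorname{diag}(u_k)\|\le\theta|X_k|. \tag{10}$$
*Then $\Pr(X_k\to0)=0$.*

**Proof:** The rows of $P$ are not all equal, so $V\ne\{0\}$. Since $S$ is symmetric, $S\operatorname{diag}(\ell)^{-1}S$ has the same range as $S$. Hence $BW=V$.

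The frozen process satisfies (10). Under (10), $X_{k+1}$ is conditionally Gaussian with second moment comparable to $|X_k|^2$. By (C), $X_k$ never vanishes and the increments of $\log|X_k|$ have bounded conditional moments.

Take $c_1$ from (D), put $K=(1+\|B\|/c_0)/c_1$, and define
$$\Phi(\Delta,u)=\log(|\Delta|+K|u|)-H\chi(|u|/|\Delta|).$$
Here $\chi$ is continuous and nondecreasing, with $\chi=0$ on $[0,\delta_1/2]$ and $\chi=1$ on $[\delta_1,\infty]$. The positive constants $\delta_1$ and $H$ are chosen below. The function $\Phi$ is continuous away from zero, $\Phi(X)-\log|X|$ is bounded, and $\Phi(rX)=\Phi(X)+\log r$ for $r>0$. We show that $\Phi$ rises on average over blocks of state-dependent length, in the manner of Meyn and Tweedie (1994).

*Step 1: the frozen process.* We claim that from every $X_0$ with $u_0\ne0$, some bounded stopping time gives a strictly positive expected gain in $\Phi$.

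If $u_0\notin W$, then $|u_k|\ge\operatorname{dist}(u_0,W)>0$. So $\Phi(X_k)$ is bounded below. The Gaussian steps have variance bounded below, so $\sup|u_k|=\infty$ almost surely. Stop when $\Phi$ has gained $1$, or at a sufficiently large fixed time.

If $u_0\in W$, choose a unit $w\in V$ with $\Delta_0=|\Delta_0|w$. Then
$$|\Delta_k|\ge\bigl||\Delta_0|+w\cdot B\Sigma_k\bigr| .$$
Because $BW=V$, the norm of the functional $u\mapsto w\cdot Bu$ on $W$ is bounded above and below uniformly in $w$. By Lemma 4(a), the negative parts of $\Phi(X_k)$ are bounded in $L^2$. Under the first alternative of Lemma 4(b), the same stopping rule therefore works, whatever $\delta_1$ and $H$ are.

Under the second alternative, $u_k\to0$ and $\Delta_k\to\Delta_\infty\ne0$. Hence $\liminf E\Phi(X_k)\ge E\log|\Delta_\infty|$. Put $r=|u_0|/|\Delta_0|$. Since $\kappa<1$, we can choose $\delta_1$ so that for $r\le\delta_1$,
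$$E\log|\Delta_\infty|\ge\log|\Delta_0|+cr^\kappa>\log|\Delta_0|+Kr\ge\Phi(X_0).$$
For $r>\delta_1$, Lemma 4(a) gives $E\log|\Delta_\infty|\ge\log|u_0|-C$, while $\Phi(X_0)\le\log|u_0|+\log(K+1/\delta_1)-H$. Choose $H$ so that the former bound is the larger. In both cases a large fixed time proves the claim.

*Step 2: small $u$.* Consider one step of any process satisfying (10), from a state with $|u|\le\delta|\Delta|$. Scale so that $|\Delta|=1$, and put $s=\|\Gamma\|$. Then $c_0|u|\le s\le C(\delta+\theta)$. Let $(\Delta',u')$ be the next state and put $y=|\Delta'|+K|u'|-1$. If $\theta\le c_1$, (D) gives
$$Ey\ge-\|B\||u|+K(|u|+c_1s)\ge K|u|+s,\qquad Ey^2\le Cs^2 .$$
For small $\delta$ we have $y\ge-1/2$, so $\log(1+y)\ge y-y^2$. The cutoff $\chi$ is zero at the present state. By Chebyshev's inequality it is nonzero at the next state with probability at most $Cs^2$.

Thus, for small enough $\delta$ and $\theta$, the increment of $\Phi$ has mean at least $s-Cs^2\ge s/2$ and second moment at most $Cs^2$. Fix such a $\delta$.

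*Step 3: the remaining states.* The set $\{|X|=1,\ |u|\ge\delta|\Delta|\}$ is compact. For each point $X^\circ$ in it, regard the stopping time of Step 1 as a function of the noise sequence. Apply it to any process satisfying (10) that is driven by the same noise.

As $X_0\to X^\circ$ and $\theta\to0$, the trajectory up to this bounded time converges to the frozen one, for each noise sequence and uniformly over such processes. The increment of $\Phi$ has bounded second moment, so its mean converges too. A finite cover now yields $\theta>0$, and finitely many bounded stopping rules, such that from each of these states the increment has mean at least $c$ and second moment at most $C$.

*Step 4.* Use scale invariance to concatenate the blocks of Steps 2 and 3. Along their endpoints, $\Phi$ is the sum of a nondecreasing process $J$ and a martingale with predictable variation at most $CJ$. By (A) this sum is almost surely bounded below, so $X_k\not\to0$. ∎

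**Completion of the proof of Theorem 1.** Suppose the graph is not complete, and let $X_t=(\Delta_t,u_t)$ be the true process. Almost surely it never vanishes. Indeed $u_{t_0}$ is Gaussian with nonzero variance, and $u_t\ne0$ implies $\Gamma_t\ne0$, so that $u_{t+1}\ne0$ almost surely.

We have $\Gamma_t^{ij}=S_{ij}\bigl(u_t^j+O(|X_t|/t)\bigr)/L_{t+1}^i$. For each $\ell$, use (4) to choose $c_0$ so that the first inequality of (10) holds whenever $L_{t+1}$ is near $\ell$, and take $\theta$ from Lemma 5. By Lemma 3 there is an open ball about $\ell$ such that, almost surely when $L_\infty$ lies in it, (10) holds for all large $t$ and $X_t\to0$. Countably many of these balls cover $(0,\infty)^n$.

Fix a ball and a time $T$. Follow the true process from $T$ until (10) first fails, and follow the frozen process from then on. Lemma 5 applies to this hybrid. So the event that (10) holds for all $t\ge T$ and $X_t\to0$ is null. A countable union gives $\Pr(\Lambda_\infty<\infty)=0$, and Lemma 2 gives $x_t\to0$.

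Now suppose the graph is complete. This case is a version of the single-agent failure discovered by Lai and Robbins (1982). All agents coincide, so we treat $x_t,m_t,e_t,u_t,L_t$ as scalars. Then $m_{t+1}=m_t+u_t/(t+1)$ and
$$L_{t+1}=L_t+\frac{nt}{t+1}u_t^2,\qquad u_{t+1}=\frac{t}{t+1}u_t\Bigl(1+\frac{n(\zeta_t-x_tu_t)}{L_{t+1}}\Bigr),$$
where $\zeta_t=n^{-1}\sum_j\epsilon_t^j-e_t$. The $\zeta_t$ are centred Gaussians of variance $(t+1)/(nt)$. They are uncorrelated with each other and with $M_{t_0}$, hence independent. We work in the filtration generated by $M_{t_0}$ and the $\zeta_t$.

Put $T=t_0+1$. For any large $L^\circ$, the event $\{L^\circ\le L_T\le2L^\circ,\ m_T\ge2\}$ has positive probability, and on it $m_T$ is bounded. For standard normal $\zeta$ we have $E|1+s\zeta|^{1/2}=1-s^2/8+o(s^2)$. So for fixed large $L^\circ$ there is $\eta\in(0,1)$ such that, as long as $\sum_{s=T}^t|u_s|^{1/2}\le\eta$, the conditional mean of $|u_{t+1}|^{1/2}$ is at most $(1-\eta)|u_t|^{1/2}$.

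By Markov's inequality, the probability that this sum ever exceeds $\eta$ is at most $|u_T|^{1/2}/\eta^2$. Given $M_{t_0}$, the variable $u_T$ is a nondegenerate Gaussian, so the bound is below $1/2$ with positive probability. When the sum never exceeds $\eta$, the queries converge to a limit of at least $1$. ∎

**Corollary 1 (Value of a Missing Link).** *For every $n\ge3$, the complete graph incurs regret linear in $t$ with positive probability. After any one edge is deleted, $R_t=o(t)$ almost surely.*

**Proof:** The graph remains connected, so Theorem 1 applies in both cases. ∎

**Note:** After the deletion, $n-2$ agents still see every measurement and follow the same rule as before. All the query variation they lacked is supplied by the two agents who know less.

**Theorem 2 (Bound on Total Regret).** *If the graph is not complete then, almost surely,*
$$\liminf_{t\to\infty}\frac{R_t}{\sqrt{t\log t}}<\infty .$$

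**Proof:** Let $T$ range over powers of two, and put $\varphi_T=\sqrt{T\log T}$. Call $T$ rich if $\Lambda_T>\varphi_T$, and poor otherwise.

We first show that $R_{2T}-R_T=O(\varphi_T)$ for rich $T$. Some agent has leverage at least $\varphi_T/n$. By (5), its regret in $[T,2T)$ is $O(T\log T/\varphi_T)=O(\varphi_T)$.

This bound passes from an agent $j$ to any neighbour $i$. Over the rounds with $L_{s+1}^i\le\varphi_T$, (2) gives $\sum(x_s^i-x_s^j)^2\le2\varphi_T$, so these rounds cost agent $i$ only $O(\varphi_T)$. The rounds with $L_s^i>\varphi_T$ cost $O(\varphi_T)$ by (5). At most one other round remains, and it costs $O(\log T)$. By connectivity the bound holds for all agents.

If all large $T$ are rich, summing over blocks proves the theorem. For the other cases we use the identity
$$\sum_{s<t}\sum_{j\in N_i}(x_s^j)^2=L_t^i+|N_i|\,t\,(m_t^i)^2. \tag{11}$$

Suppose all large $T$ are poor. Then $T(m_T^i-m_{2T}^i)^2\le L_{2T}^i=O(\varphi_T)$. Theorem 1 gives $m_t\to0$, so summing these differences from $T$ onwards gives $T(m_T^i)^2=O(\varphi_T)$. By (11), $R_T=O(\varphi_T)$.

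Otherwise there are infinitely many rich $T$ with $2T$ poor. For these, let $m'$ be the mean of the queries seen by agent $i$ in $[T,2T)$. The block bound gives $T(m')^2=O(\varphi_T)$. Also $T(m'-m_{2T}^i)^2\le L_{2T}^i=O(\varphi_T)$. By (11), $R_{2T}=O(\varphi_T)$. ∎

**Note:** The exponent cannot be lowered, even along a subsequence, as a Bayesian form of Pearlmutter's leverage argument shows. Keep $\sigma=1$, $a=1/2$ and the initial queries fixed. Give the slope $x^*$ and the intercept of $f(x)+ax^2$ independent standard normal priors. Given all data before $T$, the posterior of $x^*$ is Gaussian with precision
$$1+\min_z\Bigl(z^2+\sum_{s<T}\sum_j(x_s^j-z)^2\Bigr)\le1+(x^*)^2+2R_T .$$
The mean of all queries is within $(2R_T/T)^{1/2}$ of $x^*$. Hence $\Pr\bigl(1+(x^*)^2+2R_T\le r\bigr)\le r/\sqrt T$. Take $r=\sqrt T/\log^2T$ and apply the Borel–Cantelli lemma over powers of two. The queries do not depend on the intercept. So for Lebesgue-almost every $x^*$, on every connected graph that is not complete,
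$$\liminf_{t\to\infty}\frac{\log R_t}{\log t}=\frac12\qquad\text{almost surely.}$$

## 4 Discussion

The graph enters the proof through three properties only. It is connected, observation is mutual, and some two agents have different neighbourhoods. The proof does rely on a scalar query, known curvature and Gaussian errors, and we have not treated one-way observation.

Theorem 2 bounds the regret at infinitely many times. We have not proved a rate that holds at all times. That would need a version of Lemma 5 with control of its constants as the leverages grow at unequal speeds, and our compactness argument gives none. In particular, the theorems do not exclude long periods of near agreement on a wrong point.

The mechanism that ends such periods has relatives elsewhere. Bursts in poorly excited adaptive controllers were studied by Anderson (1985) as a defect. The gain of order $r^\kappa$ in Lemma 4 resembles the singularity found by Derrida and Hilhorst (1983) in the Lyapunov exponent of nearly triangular random matrices, proved for a class of positive $2\times2$ matrices by Genovese et al. (2017). In that setting every burst contributes growth. Here a burst is as likely to point towards zero as away from it, and the net effect is positive because the tail is heavier than that of a Cauchy law.

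For a single optimiser, the path on three vertices is a deterministic consistent algorithm with no exploration schedule and no tuning parameter. It keeps three sets of records, fits three overlapping unions of them, and queries the three maximisers.

For a population, the result is a caution about pooling. A common registry gives every participant more data, but it also removes the differences between their choices. If the participants are greedy, adding the last link creates a risk of permanent error that no other connected network has.
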